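# The Knowledge Guaranteed by a Set Intersection, with Many Players and Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k\ge2$ players, each a subset of $n$ possible interactions that is fixed before play. Each player sees the common intersection through its own memoryless noise with finitely many outputs. We determine, to within $O(\log n)$ bits, the largest weighted total of knowledge about one another that can be guaranteed for every choice of players from prescribed spaces. It is $n$ times the value of a problem with a single interaction, and it is attained by spaces consisting of all sets of a given size. As a consequence, we determine the maximal-error sum capacity of every noisy binary multiplying channel with the same noise at both terminals, for deterministic encoders without feedback. The noiseless two-player case is the recent $(9/4)^n$ theorem of Fang and Huang.

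## 1 Introduction

Shannon entropy measures what an agent learns on average. Kolmogorov complexity measures what it learns in one particular encounter. Epstein and Betke [EB11] model agents as sets $A$ and $B$ of strings, and measure the knowledge that $A$ gains about $B$ by the conditional complexity $C(A\cap B|A)$. This raises a basic question. How much knowledge can an interaction guarantee, whichever agents happen to meet?

The question has a counterpart in communication theory. Two players who observe their intersection are using Blackwell's binary multiplying channel. Shannon [Sha61] found the capacity region of every two-way channel without feedback, when the error is averaged over the messages. Requiring small error for *every* pair of messages is a different problem [Ahl73], and Dueck [Due78] showed that the region can shrink. For the noiseless multiplying channel, the codes that meet this requirement are called cancellative pairs. Tolhuizen [Tol00] constructed pairs whose sizes have product $(9/4-o(1))^n$. After upper bounds of $2.3264^n$ [HK95] and $2.2682^n$ [Jan18], Fang and Huang [FH26] proved the matching bound by the entropy method. Chang [Cha26] gave a second proof using a one-sided noise operator. Zero-error bounds for general two-way channels appear in [GS19]. To our knowledge, the maximal-error sum capacity was not known for the noisy multiplying channel.

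In this paper, we allow any number of players and arbitrary finite-output memoryless noise (Sec. 2). After some background (Sec. 3), we define guaranteed knowledge, with arbitrary nonnegative weights on the players and on their prior dependence (Sec. 4). We prove that its optimal value is exactly additive in the number of interactions (Th. 1). This identifies optimal player spaces (Th. 2) and gives a closed form for equal weights without noise (Th. 3). For two players with the same noise, we obtain the maximal-error sum capacity (Th. 4). For two players without noise, we obtain the sum capacity for every moment of the number of remaining candidates (Th. 5).

The proof combines two known tools: a maximum entropy coupling [Csi75], expanded in the manner of [ES88], and the comparison of two channels due to Körner and Marton [KM77]. The main step is to show that the resulting bound is tight for every noise, all weights, and every number of players. No novelty is claimed for the noiseless two-player bound, where the argument may overlap with [FH26, Cha26].

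## 2 Intersection as Observation

### 2.1 Player Spaces

We fix $n$ possible interactions, numbered $1,\dots,n$. A *player* is a subset of them, identified with its indicator vector. A *player space* is a nonempty set of players. Given spaces $\mathcal A_1,\dots,\mathcal A_k$, a *profile* is a tuple $\mathbf A=(A_1,\dots,A_k)$ with $A_j\in\mathcal A_j$. Its interaction set is
$$Y=A_1\cap\dots\cap A_k.$$

Player $j$ has a channel $W_j$ from $\{0,1\}$ to a finite alphabet. It knows $A_j$ and observes the string $Z_j$ obtained by passing each bit of $Y$ independently through $W_j$. In the *noiseless* case $Z_j=Y$.

*Example 1 (Repertoires).* Vera, Mikhail and Judit each bring a repertoire of chess openings to a training camp. Only the openings common to all three are played. Each keeps an unreliable record of the camp, and tries to infer the other two repertoires from it.

### 2.2 Two-Way Channels

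For $k=2$, the player spaces are the codebooks of a two-way channel with deterministic encoders and no feedback. This covers every binary-input two-way channel in which a terminal hears nothing while it sends 0.

Two spaces have *maximal error* at most $e$ if there are decoders such that, for every profile, each player names the other with probability at least $1-e$. The *maximal-error sum capacity* is the supremum of $\limsup\frac1n\log(|\mathcal A_1||\mathcal A_2|)$ over sequences of spaces with $e\to0$.

## 3 Background in Information Theory

Logarithms are binary, $h$ is the binary entropy function, and $C$ is plain Kolmogorov complexity. The *joint type* of several strings of length $n$ is the empirical distribution of their columns. We use the following standard facts [CK11, LV08]. If $X$ is a random string of length $O(n)$, then for any discrete $V$,
$$\mathbb E\,C(X|V)\ge H(X|V)-O(\log n).\tag{1}$$
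Over fixed alphabets there are polynomially many joint types. If $x$ and $v$ have joint type $\pi$, then the number of strings having this joint type with $v$ is $2^{nH_\pi(x|v)}$, up to a polynomial factor. Hence
$$C(x|v)\le nH_\pi(x|v)+O(\log n).\tag{2}$$

For a binary-input channel $W$, let $w_x=(1-x)W(\cdot|0)+xW(\cdot|1)$. Let $f_W(x)$ be the mutual information across $W$ when the input is 1 with probability $x$. This function vanishes at 0 and 1, and is strictly concave if the two rows of $W$ differ. Differentiation gives, for $0<x<1$,
$$f_W(x)-xf_W'(x)=\sum_z w_0(z)\log\frac{w_0(z)}{w_x(z)}.\tag{3}$$

The *$r$-thinning* of a set keeps each element independently with probability $r$. It is a memoryless channel, with information function
$$J_r(x)=h(rx)-xh(r).$$
For this channel, the right side of (3) is $-\log(1-rx)$.

We write $\hat\varphi$ for the least concave majorant of a function $\varphi$ on $[0,1]$. The next lemma is known, and we include its short proof.

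**Lemma 1 ([KM77], see also [GN14]).** *Let $0\le\mu\le\kappa$ and $\varphi=\mu f_W-\kappa J_r$. Let $Y\in\{0,1\}^n$ be random, let $Z$ be its image under $W$, and let $T$ be its $r$-thinning. Then*
$$\mu I(Y;Z)-\kappa I(Y;T)\le\sum_i\hat\varphi\big(\Pr[Y_i=1]\big).$$

*Proof.* Take $Z$ and $T$ independent given $Y$, and put $V_i=(Z_{<i},T_{>i})$. By the chain rule,
$$I(Y;Z)=\sum_i I(Y_i;Z_i|V_i)+\sum_iI(T_{>i};Z_i|Z_{<i}),$$
$$I(Y;T)=\sum_i I(Y_i;T_i|V_i)+\sum_iI(Z_{<i};T_i|T_{>i}).$$
The last sum in each line equals $S=\sum_{i<l}I(Z_i;T_l|Z_{<i},T_{>l})\ge0$. So the left side of the claim is
$$\sum_i\mathbb E\,\varphi\big(\Pr[Y_i=1|V_i]\big)-(\kappa-\mu)S.$$
Now use $\varphi\le\hat\varphi$ and Jensen's inequality. ∎

## 4 Guaranteed Knowledge

Let $\mathcal S$ encode $n$ and the player spaces. The *knowledge* gained by player $j$ in a profile is its prior uncertainty about the others, less the complexity that remains:
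$$G_j(\mathbf A)=\sum_{l\ne j}\log|\mathcal A_l|-\mathbb E\,C(\mathbf A|A_j,Z_j,\mathcal S).$$
The expectation is over the noise only. The *randomness deficiency* of the profile is
$$\delta(\mathbf A)=\sum_l\log|\mathcal A_l|-C(\mathbf A|\mathcal S).$$
It is large when the players are atypical or share information. If there is no noise and $\delta(\mathbf A)=O(\log n)$, symmetry of information gives $G_j=C(Y|A_j,\mathcal S)+O(\log n)$. This is the measure of [EB11], relative to $\mathcal S$.

*Example 2 (An Unlucky Pairing).* Vera and Mikhail each know $2n/3$ openings, with no other restriction, and there is no noise. Typically they share $4n/9$ openings and each gains about $0.612n$ bits. If they share $n/2$, about $2^{n/3}$ opponents remain possible, and each may gain only about $0.585n$ bits.

Fix weights $\mu_1,\dots,\mu_k,\lambda\ge0$. The *guaranteed knowledge* of the spaces is
$$\min_{\mathbf A}\Big[\sum_j\mu_jG_j(\mathbf A)+\lambda\,\delta(\mathbf A)\Big].\tag{4}$$
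For $\lambda=0$ this is the worst case. For $\lambda>0$, a profile may fall short by $\lambda$ bits for each bit of deficiency.

We now define the entropy version. For a distribution $\pi$ of profiles, put
$$D(\pi)=\sum_lH(A_l)-H(\mathbf A),\qquad g_j(\pi)=\sum_{l\neq j}H(A_l)-H(\mathbf A|A_j,Z_j).$$
The chain rule gives $g_j=D+I(Y;Z_j|A_j)$. With $\kappa=\lambda+\sum_j\mu_j$, let
$$\Psi(\pi)=\sum_j\mu_jg_j+\lambda D=\kappa D+\sum_j\mu_jI(Y;Z_j|A_j).\tag{5}$$
A *coupling* of distributions $P_1,\dots,P_k$ is a joint distribution with these marginals. Conditional entropy is concave, so $\Psi$ is convex on the couplings of fixed marginals. Define
$$\Gamma_n=\sup_{P_1,\dots,P_k}\ \min_{\text{couplings }\pi}\Psi(\pi),\qquad\Gamma=\Gamma_1,$$
where the $P_j$ range over all distributions on $\{0,1\}^n$.

For $n=1$ the marginals are numbers $p_j=\Pr[A_j=1]$, and
$$\Gamma=\max_{p\in[0,1]^k}\ \min_\pi\Big[\kappa D(\pi)+\sum_j\mu_j\,p_j\,f_{W_j}(y/p_j)\Big],\qquad y=\pi(1,\dots,1).\tag{6}$$
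A term with $p_j=0$ is read as 0. A coupling of $p$ becomes a coupling of $p'$ after changing bit $j$ with probability $|p_j-p'_j|$. So the inner minimum is continuous in $p$, and the maximum is attained.

We will need one identity. Let $T$ be the $r$-thinning of $Y$, and let
$$D_T=\sum_jH(A_j|T)-H(\mathbf A|T)\ge0.$$
This vanishes when the players are independent given $T$. We have $D-D_T=\sum_jI(A_j;T)-I(Y;T)$ and $I(A_j;T)=I(Y;T)-I(Y;T|A_j)$. Substitution in (5) gives
$$\Psi=\kappa D_T+\kappa(k-1)I(Y;T)+\sum_j\big[\mu_jI(Y;Z_j|A_j)-\kappa I(Y;T|A_j)\big].\tag{7}$$

## 5 Additivity and Optimal Player Spaces

One might hope to design player spaces that avoid the unlucky pairings of Example 2. We show that no design improves on the single-interaction value (6).

**Theorem 1.** *For all $k\ge2$, all binary-input finite-output channels $W_1,\dots,W_k$, all weights $\mu_j,\lambda\ge0$, and all $n$,*
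$$\Gamma_n=n\Gamma.$$
*If the channels are equal and the $\mu_j$ are equal, then the maximum in (6) is attained with $p_1=\dots=p_k$.*

The proof uses three lemmas. For $r\in[0,1]$ put $\varphi_j=\mu_jf_{W_j}-\kappa J_r$, and
$$u_r(y)=\kappa(k-1)J_r(y)+\sum_j\hat\varphi_j(y),\qquad U(r)=\max_{0\le y\le1}u_r(y).$$

**Lemma 2.** *For every $r\in(0,1)$, we have $\Gamma_n\le nU(r)$.*

*Proof.* Fix the marginals, and let $\pi$ be the coupling that maximizes
$$H(\mathbf A)+\mathbb E|Y|\log\frac1{1-r}.$$
It is positive on the product of the supports of the marginals. Otherwise, mixing in a little of the independent coupling would increase the objective, since $-x\log x$ has infinite slope at 0. Lagrange multipliers therefore give functions $F_j$ with
$$\pi(\mathbf A)=(1-r)^{-|Y|}\prod_jF_j(A_j).$$
A set $T\subseteq Y$ is the $r$-thinning of $Y$ with probability $r^{|T|}(1-r)^{|Y|-|T|}$. So
$$\Pr[\mathbf A,T]=\Big(\frac r{1-r}\Big)^{|T|}\prod_j\big(F_j(A_j)\,\mathbf 1[T\subseteq A_j]\big).$$
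The players are thus independent given $T$, and $D_T=0$.

Let $y_i=\Pr[i\in Y]$. Since thinning is memoryless, $I(Y;T)\le\sum_iJ_r(y_i)$. Apply Lemma 1 conditionally on each value of $A_j$, and average using the concavity of $\hat\varphi_j$. This bounds the $j$th bracket of (7) by $\sum_i\hat\varphi_j(y_i)$. Hence $\Psi(\pi)\le\sum_iu_r(y_i)\le nU(r)$. ∎

Call the parameters *regular* if every $\mu_j$ is positive and every $W_j$ has positive entries and distinct rows. Then $\mu_j<\kappa$, because $k\ge2$.

The next lemma shows that the majorant $\hat\varphi_j$ only ever mixes the point 0 with one other point. Conditioning on a player's own bit produces exactly such a mixture.

**Lemma 3.** *Let the parameters be regular and let $0<r<1$. For each $j$ there is $x_j\in(0,1]$ such that, for $0<y\le1$,*
$$\hat\varphi_j(y)=\max_{y\le p\le1}p\,\varphi_j(y/p),$$
*with the maximum attained only at $p=\min(1,y/x_j)$. If $r$ is close enough to 1, then $x_j=1$.*

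*Proof.* We drop the index from $\varphi_j$, $\mu_j$ and $W_j$. By (3),
$$\varphi(x)-x\varphi'(x)=-\kappa\log\frac{M(x)}{1-rx},\qquad M(x)=\prod_z\Big(\frac{w_x(z)}{w_0(z)}\Big)^{\mu w_0(z)/\kappa}.\tag{8}$$
A product of powers whose exponents are positive and sum to less than 1 is strictly concave on the positive orthant. The map $x\mapsto w_x$ is affine and injective, so $M$ is strictly concave. Also $M(0)=1$ and $M'(0)=0$.

Thus $q(x)=M(x)-(1-rx)$ is strictly concave, with $q(0)=0$ and $q'(0)>0$. Let $x_j$ be its root in $(0,1)$, or 1 if there is no such root. If $1-r<M(1)$, then $x_j=1$.

By (8), the derivative of $\varphi(x)/x$ has the sign of $q(x)$. So $\varphi(x)/x$ strictly increases up to $x_j$ and strictly decreases afterwards. Since $p\,\varphi(y/p)=y\,\varphi(x)/x$ with $x=y/p\in[y,1]$, the stated $p$ is the unique maximizer. The maximum is
$$\psi(y)=\begin{cases}y\,\varphi(x_j)/x_j&\text{if }y\le x_j,\\ \varphi(y)&\text{if }y\ge x_j.\end{cases}$$
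As $\varphi(0)=0$, we have $\varphi\le\psi\le\hat\varphi$. It remains to show that $\psi$ is concave, which is clear if $x_j=1$.

Suppose $x_j<1$. The two pieces of $\psi$ have the same slope at $x_j$, by (8). On $[x_j,1]$ the function $q$ is nonpositive and decreasing, so $M(x)/(1-rx)=1+q(x)/(1-rx)$ decreases. Hence $\varphi-x\varphi'$ increases there. Its derivative is $-x\varphi''$, so $\varphi$ is concave on $[x_j,1]$. ∎

**Lemma 4.** *For regular parameters there is $r\in(0,1)$ with $U(r)\le\Gamma$.*

*Proof.* On the compact set where $0\le y\le p_j\le1$ for all $j$, define
$$\Phi_r(y,p)=\kappa(k-1)J_r(y)+\sum_jp_j\,\varphi_j(y/p_j).$$
This is jointly continuous in $(r,y,p)$. For $0<r<1$, the function $u_r$ is strictly concave and vanishes at 0 and 1. So it has a unique maximizer, which lies in $(0,1)$. By Lemma 3, $\Phi_r$ has maximum $U(r)$, attained at a unique point $(y,p)$. By uniqueness and compactness, this point is continuous in $r$.

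*Choosing $r$.* At this point put $\tau=ry$ and
$$d(r)=(y-\tau)(1-\tau)^{k-1}-\prod_j(p_j-\tau).$$
For $r$ near 1, Lemma 3 gives $p_j=y$ for all $j$, so $d(r)>0$.

As $r\to0$, every limit point of $(y,p)$ maximizes $\Phi_0=\sum_j\mu_jp_jf_{W_j}(y/p_j)$. This maximum is positive, so the limit has $0<y<1$. Strict concavity makes $p_jf_{W_j}(y/p_j)$ strictly increasing in $p_j$, so the limit has $p_j=1$ for all $j$. The corresponding limit of $d$ is $y-1<0$. We can therefore fix $r\in(0,1)$ with $d(r)=0$.

*A coupling of $p$.* Define a distribution $\pi^*$ on $\{0,1\}^k$ as follows. With probability $\tau$, set all bits to 1. Otherwise choose the bits independently, with bit $j$ equal to 1 with probability $(p_j-\tau)/(1-\tau)$. The marginals are $p_j$. Since $d(r)=0$, the all-ones vector has probability $y$. The indicator of the first case is then an $r$-thinning of $Y$, so $D_T(\pi^*)=0$.

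*Its optimality.* For $n=1$ and any coupling $\pi$ of $p$, identity (7) reads
$$\Psi(\pi)=\kappa D_T(\pi)+\Phi_r\big(\pi(1,\dots,1),p\big).\tag{9}$$
In particular $\Psi(\pi^*)=U(r)$.

Let $\pi$ be any coupling of $p$, and put $\pi_s=(1-s)\pi^*+s\pi$. The support of $\pi^*$ consists of all vectors that have a 1 wherever $p_j=1$, so it contains the support of $\pi$. Hence $\pi_s$ is a coupling for small $s$ of either sign, and all terms of (9) are differentiable at $s=0$.

At $s=0$, the first term on the right of (9) has a minimum and the second has a maximum. So $\Psi(\pi_s)$ has derivative 0 there. By convexity, $\Psi(\pi)\ge\Psi(\pi^*)=U(r)$. The marginals $p$ therefore show that $\Gamma\ge U(r)$. ∎

*Proof of Theorem 1.* For regular parameters, Lemmas 2 and 4 give $\Gamma_n\le n\Gamma$. Regular parameters are dense, once each output alphabet has at least two letters. For fixed $n$, the function $\Psi$ is continuous in the parameters, uniformly in $\pi$. So the inequality holds for all parameters.

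For the reverse inequality, let $p$ attain (6), and let $P_j$ have independent bits of mean $p_j$. Then each $H(A_j)$ is additive over the coordinates. Under any coupling, $H(\mathbf A)$ and $H(\mathbf A|A_j,Z_j)$ are subadditive. So $\Psi$ is at least the sum of its values on the $n$ coordinates, each of which is at least $\Gamma$.

For symmetric regular parameters, the unique point in Lemma 4 has all $p_j$ equal, and it attains (6). The last claim follows by taking a limit of symmetric regular parameters. ∎

We now return to individual players.

**Theorem 2.** *Fix $k$, the channels and the weights as in Theorem 1. For all player spaces, the guaranteed knowledge (4) is at most $n\Gamma+O(\log n)$. If $p$ attains (6) and $\mathcal A_j$ consists of all sets of size $\lfloor p_jn\rfloor$, then it is at least $n\Gamma-O(\log n)$. The constants do not depend on the spaces.*

*Proof.* By Theorem 1, the uniform distributions on the spaces have a coupling $\pi$ with $\Psi(\pi)\le n\Gamma$. By (1),
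$$\mathbb E_\pi G_j\le g_j(\pi)+O(\log n),\qquad \mathbb E_\pi\delta\le D(\pi)+O(\log n).$$
The minimum in (4) is at most the average under $\pi$, which proves the first claim.

For the second, take any profile, and let $\pi$ be its joint type, a distribution on $\{0,1\}^k$. The expected joint type of $(\mathbf A,Z_j)$ is the law induced by $\pi$ and $W_j$. So (2) and the concavity of conditional entropy give
$$G_j\ge ng_j(\pi)-O(\log n),\qquad\delta\ge nD(\pi)-O(\log n).$$
The type $\pi$ is within total variation distance $k/n$ of a coupling of $p$. Hence $\Psi(\pi)\ge\Gamma-O((\log n)/n)$. ∎

Without noise, the worst-case value for equal weights has a closed form.

**Theorem 3.** *In the noiseless case with all $\mu_j=1$ and $\lambda=0$,*
$$\Gamma=k(k-1)\log(2-\theta),\qquad\theta=2^{-1/(k-1)}.$$

*Proof.* Here $\kappa=k$. Put $x=1-\theta/2$ and $r=(1-\theta)/x$, and let $\varphi=h-kJ_r$. By (3), the derivative of $\varphi(v)/v$ has the sign of $(1-v)^{1/k}-(1-rv)$. This function is strictly concave, and its roots are $0$ and $x$, because $\theta^k=\theta/2$. So $\hat\varphi(v)\le\sigma v$, where $\sigma=\varphi(x)/x$.

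The number $h(x)+xh(r)$ is the entropy of the distribution $(1-\theta,\theta/2,\theta/2)$, which is $h(\theta)+\theta$. Therefore
$$\sigma-(k-1)h(r)=\frac{\theta-(k-1)h(\theta)}x=(k-1)\,r\log(1-\theta).$$
Lemma 2 now gives
$$\Gamma\le k(k-1)\max_\tau\big[h(\tau)+\tau\log(1-\theta)\big]=k(k-1)\log(2-\theta).$$

Conversely, let each bit be 0 with probability $\tau=(1-\theta)/(2-\theta)$, and take any coupling. Give the vector $(A_l)_{l\ne j}$ the weight $\omega^m$, where $m$ is its number of zeros and $\omega=1/\theta-1$. The weights sum to 2, and the all-ones vector has weight 1. So the vectors consistent with $(A_j,Y)$ have total weight 2 if $A_j=0$, and total weight 1 otherwise. By Gibbs' inequality,
$$H(\mathbf A|A_j,Y)\le\tau-(k-1)\tau\log\omega=-(k-1)\tau\log(1-\theta).$$
Thus $g_j\ge(k-1)[h(\tau)+\tau\log(1-\theta)]=(k-1)\log(2-\theta)$ for each $j$. ∎

*Example 3 (A Larger Camp).* With perfect records and two, three or four players, the best guarantee on the average knowledge per player is about $0.585n$, $0.741n$ or $0.812n$ bits.

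Suppose every player can always name all the others. Then $g_j=\sum_{l\ne j}\log|\mathcal A_l|$ under every coupling of the uniform distributions. Theorems 1 and 3 give
$$\prod_j|\mathcal A_j|\le\big(2-2^{-1/(k-1)}\big)^{kn}.$$
For $k=2$ this is the bound $(9/4)^n$ of [FH26]. We do not claim that this last inequality is tight for $k\ge3$.

## 6 Mutual Identification

For two players with the same noise, all of the guaranteed knowledge can be used to identify the opponent. The construction below combines Tolhuizen's choice of sets within a coset [Tol00], the list size argument of [ZP81], and a classification of rival codewords by joint type as in [CK81].

**Theorem 4.** *Let two players observe their intersection through the same finite-output channel $W$. With deterministic encoders and no feedback, the maximal-error sum capacity is*
$$\Gamma=2\max_p\ \min_y\big[\,2h(p)-H(y,\,p-y,\,p-y,\,1-2p+y)+p\,f_W(y/p)\big],\tag{10}$$
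*where $\max(0,2p-1)\le y\le p$. It is approached with $\mathcal A_1=\mathcal A_2$. If the rows of $W$ differ, it is strictly less than Shannon's average-error value $\max_{p,q}[qf_W(p)+pf_W(q)]$.*

*Proof.* Take $\mu_1=\mu_2=1$ and $\lambda=0$. By the last claim of Theorem 1, formulas (6) and (10) agree.

*Converse.* Suppose the maximal error is at most $e$. Under every coupling of the uniform distributions, Fano's inequality gives $H(\mathbf A|A_j,Z_j)\le1+en$. By Theorem 1,
$$\log(|\mathcal A_1||\mathcal A_2|)\le n\Gamma+2+2en.$$

*Parameters.* If the rows of $W$ are equal, then $\Gamma=0$ and we are done. Otherwise let $c=\max f_W>0$, let $p$ attain (10), and put $R^*=\Gamma/2$.

Taking $p_1=1$ in (6) gives $\Gamma\ge c$. The independent coupling gives $\Gamma\le2pf_W(p)$. Hence $1/2\le p<1$. Taking $y=(3p-1)/2$ in (10) and using $f_W\le h$ gives
$$R^*\le h(p)-(1-p).$$

Fix $0<R<R^*$ and put $\eta=R^*-R$. Choose $\gamma\in(0,1/2)$ with $h(\gamma)<\eta$. Set
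$$w=\lfloor pn\rfloor,\qquad m=\lceil n(h(p)-R)\rceil\ge n(1-p+\eta).$$
Let $Q$ be a uniformly random $m\times n$ matrix over the field of two elements.

*Distance.* Call a $w$-set $B$ *good* if every nonzero $v$ with $Qv=0$ has $|v\cap B|>\gamma n$. A given $B$ fails to be good with probability at most $2^{n-w+h(\gamma)n-m}=o(1)$. So with probability tending to 1, at least half of the $w$-sets are good.

*Spread.* For $w$-sets $A$ and $B$, a *shell* is the class of $w$-sets having a prescribed joint type with $(A,B)$. Cut each shell $S$ into $\lceil|S|/K\rceil$ blocks of size at most $K=\lfloor2^{m-\eta n/3}\rfloor$. Over all $A$ and $B$ there are at most $2^{3n}$ blocks.

Let $\ell=\lceil15/\eta\rceil$. Linearly independent vectors have independent uniform images under $Q$. So the probability that some block contains $\ell$ linearly independent vectors with a common image is at most
$$2^{3n}\,2^m\,(K2^{-m})^\ell\le2^{m-2n}=o(1).$$

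Fix a matrix $Q$ for which this does not happen and half of the $w$-sets are good. Let $\mathcal F$ be a largest family of good $w$-sets with a common image. Then $|\mathcal F|\ge2^{nR-o(n)}$, and for every shell $S$,
$$|\mathcal F\cap S|\le2^\ell\,(1+|S|/K).\tag{11}$$
Both players use the space $\mathcal F$.

*Decoding.* Suppose a player holds $B$ and observes $Z$. For a $w$-set $A'$, extend the joint type of $(A',B)$ by the channel $W$. Call $A'$ *plausible* if the joint type of $(A',B,Z)$ is within $n^{-1/3}$ of this law in every entry.

Every coupling of $(p,p)$ has $g_1=g_2\ge R^*$. Counting by types therefore shows that, for every $B$ and $Z$, the number of plausible sets is at most
$$N=2^{n(h(p)-R^*)+o(n)}.$$
The player names a plausible member of $\mathcal F$ of greatest likelihood.

Let $(A,B)$ be the true profile. By Chebyshev's inequality, $A$ is plausible with probability $1-o(1)$, uniformly in the profile. By permutation symmetry, all members of a shell $S$ have the same probability $e_S$ of being both plausible and at least as likely as $A$. Summing over the shell gives $|S|\,e_S\le N$.

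Suppose $S$ contains some $A'\in\mathcal F\setminus\{A\}$. Since $B$ is good, $A\cap B$ and $A'\cap B$ differ in more than $\gamma n$ places. The Bhattacharyya bound gives $e_S\le\beta^{\gamma n}$, where $\beta=\sum_z\sqrt{W(z|0)W(z|1)}<1$.

By (11), each such shell contributes at most $2^\ell(\beta^{\gamma n}+N/K)$ to the error probability. Here $N/K\le2^{-\eta n/3+o(n)}$, and there are polynomially many shells. So the maximal error tends to 0, and the sum rate $2R$ is achieved.

*Strictness.* At $y=p^2$, the bracket in (10) equals $pf_W(p)$ and has derivative $f_W'(p)$ in $y$. If $f'_W(p)\ne0$, then $\Gamma<2pf_W(p)$. If $f_W'(p)=0$, then $2xf_W(x)$ has positive derivative at $x=p$, so it exceeds $\Gamma$ nearby. In both cases $\Gamma$ is less than Shannon's value. ∎

*Example 4 (Lost Records).* Vera and Mikhail each lose every entry of their record with probability $1/2$, so $f_W=h/2$. Taking turns gives a sum rate of $0.5$. Formula (10) evaluates to about $0.603$, against about $0.617$ under average error.

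The weight $\lambda$ also has an operational meaning. In the noiseless two-player case, let $L_j(\mathbf A)$ be the number of opponents consistent with $(A_j,Y)$. Moments of such list sizes, and of the related guessing effort, are studied in [Ari96, BL14].

**Theorem 5.** *Let $\rho>0$, and consider two players without noise. Among sequences of spaces with $\mathbb E\,L_1^\rho,\ \mathbb E\,L_2^\rho\le2^{o(n)}$ for a uniformly random profile, the largest sum rate is the value $\Gamma$ of (6) with $\mu_1=\mu_2=1$ and $\lambda=2/\rho$.*

*Proof.* Let $\pi$ be a coupling of the uniform distributions with $\Psi(\pi)\le n\Gamma$. Its relative entropy from the independent coupling is $D(\pi)$, and $\mathbb E_\pi\log L_j\ge H(\mathbf A|A_j,Y)$. By Gibbs' inequality,
$$\log\mathbb E\,(L_1L_2)^{\rho/2}\ge\frac\rho2\,\mathbb E_\pi\log(L_1L_2)-D(\pi)\ge\frac\rho2\big(\log(|\mathcal A_1||\mathcal A_2|)-n\Gamma\big).$$
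The left side is $o(n)$ by the Cauchy–Schwarz inequality. This proves the upper bound.

For the lower bound, let $(p,p)$ attain (6), and put $R=\Gamma/2$ and $w=\lfloor pn\rfloor$. As in Theorem 4, $1/2\le R\le ph(p)<h(p)$. Put each $w$-set into each space independently with probability $2^{nR}/\binom nw$.

Condition on a pair of joint type $\pi$ being chosen. Then $L_j-1$ is binomial, with mean at most $2^{n(R-g_j(\pi))+o(n)}$. A binomial variable $X$ satisfies $\mathbb E(1+X)^\rho=O(1+(\mathbb EX)^\rho)$, with a constant depending only on $\rho$. The fraction of pairs of $w$-sets with type $\pi$ is at most $2^{-nD(\pi)+o(n)}$, and
$$g_j(\pi)+D(\pi)/\rho=\Psi(\pi)/2\ge R-o(1).$$
So the sum of $L_1^\rho+L_2^\rho$ over the chosen pairs has expectation at most $2^{2nR+o(n)}$. Both spaces have at least $2^{nR-1}$ members with probability tending to 1. Markov's inequality now gives the required spaces. ∎

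## 7 Future Work: Adaptive Players

Our players choose their sets before seeing any part of the intersection. In the cybernetic agent model, they could decide on each interaction after observing the earlier ones. Lemma 2 starts from fixed marginal distributions and does not cover this case. With unequal noise, Theorem 1 still gives an upper bound on the maximal-error rates, but the two players may have different least favorable couplings. We have not determined the sum capacity in that case.

## 8 Conclusions

We studied fixed players who observe their common intersection through finite-output memoryless noise. The optimal guarantee on their weighted knowledge is additive in the number of interactions (Th. 1). Spaces consisting of all sets of a given size attain it up to logarithmic precision (Th. 2), and it has a closed form for equal weights without noise (Th. 3). For two players with the same noise, the guarantee equals the maximal-error sum capacity without feedback (Th. 4). For two players without noise, the weight on randomness deficiency gives the sum capacity for every list size moment (Th. 5).

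## References

Ahl73. R. Ahlswede. On two-way communication channels and a problem by Zarankiewicz. In *Transactions of the Sixth Prague Conference on Information Theory*, 1973.

Ari96. E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42, 1996.

BL14. C. Bunte and A. Lapidoth. On the listsize capacity with feedback. *IEEE Transactions on Information Theory*, 60, 2014.

Cha26. F. Chang. A hypercontractive proof of the sharp bound for cancellative pairs. arXiv:2609.09105, 2026.

CK81. I. Csiszár and J. Körner. On the capacity of the arbitrarily varying channel for maximum probability of error. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 1981.

CK11. I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Cambridge University Press, 2nd edition, 2011.

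Csi75. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

Due78. G. Dueck. Maximal error capacity regions are smaller than average error capacity regions for multi-user channels. *Problems of Control and Information Theory*, 7, 1978.

EB11. S. Epstein and M. Betke. An information theoretic representation of agent dynamics as set intersections. arXiv preprint, July 2011.

ES88. R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

FH26. Y. Fang and H. Huang. On cancellative pairs of families of subsets. arXiv:2609.01483, 2026.

GN14. Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Transactions on Information Theory*, 60, 2014.

GS19. Y. Gu and O. Shayevitz. On the non-adaptive zero-error capacity of the discrete memoryless two-way channel. arXiv:1909.03950, 2019.

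HK95. R. Holzman and J. Körner. Cancellative pairs of families of sets. *European Journal of Combinatorics*, 16(3), 1995.

Jan18. B. Janzer. A new upper bound for cancellative pairs. *Electronic Journal of Combinatorics*, 25(2), P2.13, 2018.

KM77. J. Körner and K. Marton. Images of a set via two channels and their role in multi-user communication. *IEEE Transactions on Information Theory*, 23, 1977.

LV08. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, 3rd edition, 2008.

Sha61. C. Shannon. Two-way communication channels. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1961.

Tol00. L. Tolhuizen. New rate pairs in the zero-error capacity region of the binary multiplying channel without feedback. *IEEE Transactions on Information Theory*, 46(3), 2000.

ZP81. V. Zyablov and M. Pinsker. List concatenated decoding. *Problemy Peredachi Informatsii*, 17(4), 1981.
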